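# Harness Extrapolation with a Limited Run Budget: How Many Configurations Must Be Tested?

Claude

*Autonomous unpublished manuscript*

## Abstract

HOP models an agent's success probability as a sigmoid of a linear function of $d$ binary harness choices, with task-dependent coefficients. In this model, $d+1$ tested configurations identify the rewards of all $2^d$. We ask how many are needed to certify those rewards with only $N$ agent runs. When every component raises every task's log-odds by an amount in a fixed positive interval, we determine the answer up to constant factors for all $N\ge d^8$. A set of configurations fixed in advance needs size $\Theta(d+d^2/\log N)$. A set tailored to the task population needs, in the worst case, size $\Theta\big(d+d^{3/2}\log(1+\sqrt d/\log N)\big)$. For polynomial budgets these orders are $d^2/\log d$ and $d^{3/2}\log d$, and a linear number of configurations requires exponentially many runs. A sequential pilot attains the tailored bound within a factor $O(\log^{3/2}d)$ without knowing the population.

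## 1 Introduction

An agent harness combines choices about models, tools, retrieval and validation. Each combination must be built before it can be run, so an evaluation spends two resources: distinct configurations and runs.

HOP (Anonymous, 2027) economizes on the first resource. Its Proposition A.1 shows that $d+1$ affinely independent configurations determine each task's success probability at every configuration. The proof inverts the link function at exactly known probabilities. With finitely many runs, this inversion is available only where a task's success probability is not too close to zero or one. Easy and hard tasks meet this condition at different configurations. This leads to our question: *How many distinct configurations does extrapolation require under a given run budget?*

We answer it for HOP's reward model in a favorable setting, where all components are known to help. Our contributions are as follows:

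- *Sharp configuration counts.* With polynomially many runs, fixed designs need $\Theta(d^2/\log d)$ configurations and tailored designs need $\Theta(d^{3/2}\log d)$. We determine both trade-offs for all larger budgets as well. The lower bounds hold even for budget-constrained selection with regret $1/3$.
- *Simultaneous volumetric spanners.* Suppose each task embeds the same set of items in $\mathbb R^p$ in its own way. We prove that one list of $O(p)$ items represents every item, for most tasks, with coefficients of Euclidean norm at most one.
- *A sequential construction.* A pilot experiment finds a design within a factor $O(\log^{3/2}d)$ of the tailored bound, and runs no configuration outside that design.

## 2 Related Work

**Semiparametric extrapolation.** HOP builds on the varying-coefficient framework of Farrell et al. (2020). Ye et al. (2025) use that framework to infer all treatment combinations from linearly many. These works establish identification and inference with the number of factors fixed. Our results are consistent with theirs and show what happens when that number grows.

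**Nonlinear experimental design.** Tailored designs follow the viewpoint of locally optimal design (Chernoff, 1953). The closest work on support size is by Braess and Dette (2007). They prove that maximin and Bayesian optimal designs, including those for a logistic location model, need unboundedly many support points as prior uncertainty grows. Their models have fixed dimension. We obtain matching bounds in the dimension and the run budget for a finite-sample criterion.

**Learning threshold functions.** Abboud et al. (1999) and Abasi et al. (2014) learn a single halfspace with small integer weights from noiseless queries. Our fixed design adapts the latter's idea of querying Hamming balls along chains. Our tailored count is analogous to teaching dimension (Goldman and Kearns, 1995), but its target is an average over many noisy threshold functions sharing one query set.

**Spanners and committees.** Linear-size volumetric spanners are known for a single embedding (Hazan and Karnin, 2016; Bhaskara et al., 2023). In voting, there are bounded-size committees such that few voters prefer any given candidate to every member (Jiang et al., 2020; Charikar et al., 2025). Theorem 3.7 extends both existence statements, with weaker constants and a weaker dependence on the exceptional fraction.

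Our proofs also borrow three techniques: truncated leverage weights from robust scatter estimation (Maronna, 1976), Gaussian projection onto a convex body from discrepancy theory (Rothvoss, 2017), and the determinant argument for linear eluder dimension (Russo and Van Roy, 2013).

## 3 Method and Theory

### 3.1 Problem Setting

Let $\mathcal X=\{0,1\}^d$, let $|x|$ be the number of ones in $x$, and put $\phi(x)=(1,x)$. A task with parameter $\theta\in\Theta=\mathbb R\times[b,B]^d$ has index and success probability
$$z_\theta(x)=\theta^\top\phi(x),\qquad m_\theta(x)=G(z_\theta(x)),\qquad G(z)=(1+e^{-z})^{-1}.$$
A *population* $P$ consists of a distribution of task contexts $S\in\mathbb R$ and a measurable map $S\mapsto\theta(S)\in\Theta$. Its expected reward is $\mu_P(x)=\mathbb E\,m_{\theta(S)}(x)$. Given the tasks and configurations, runs have independent Bernoulli outcomes.

A *design* is a set $\mathcal A\subseteq\mathcal X$. A *procedure on $\mathcal A$* draws tasks, sees their contexts, and makes at most $N$ runs with configurations in $\mathcal A$. It may randomize, repeat tasks and allocate runs adaptively. It then reports an estimate $\hat\mu$ or abstains.

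**Definition 3.1 (Certification).** A procedure is *honest* if, under every population $Q$, it reports an estimate with $\max_x|\hat\mu(x)-\mu_Q(x)|>\varepsilon$ with probability at most $1/10$. A design *certifies* $P$ if some honest procedure on it reports with probability at least $9/10$ under $P$. Set
$$M_{\rm fix}=\min\{|\mathcal A|:\mathcal A\text{ certifies every }P\},\qquad M_{\rm tail}=\max_P\min\{|\mathcal A|:\mathcal A\text{ certifies }P\}.$$

A tailored design may be chosen by someone who knows $P$, but its runs must convince a reader who does not. As in HOP, the guarantee holds given the design.

**Assumption 3.2 (Regime).** The constants $0<b<B$ and $0<\varepsilon\le1/6$ are fixed, $d\ge d_0(b,B,\varepsilon)$, and $N\ge d^8$. Implicit constants depend only on $b,B,\varepsilon$.

### 3.2 Challenges

Three features determine the configuration counts.

1. *Saturation.* Runs reveal an index only within a window of width about $\log N$, while indices range over an interval of length about $d$. Recovering every task's coefficients takes about $d$ configurations per window.
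2. *Information from saturated runs.* A configuration that always fails still bounds the index. Such bounds can certify the population reward without recovering individual coefficients, so a lower bound must account for them.
3. *Sharing one design.* Each task needs different measurements. A single small design must serve most tasks at each of $2^d$ target configurations.

### 3.3 A Framework for Certified Extrapolation

Throughout, put
$$L=\tfrac1{12}\log N,\quad \rho=N^{-1/4},\quad \ell=\lfloor L/(4B)\rfloor,\quad c_0=\min(\varepsilon/4,b/2),\quad C_1=\max(1,2B).$$

**Representation.** For each $y\in\mathcal X$, fix a chain from $\mathbf 0$ to $\mathbf 1$ through $y$ that switches on one component at a time. For $0<\delta\le1$, define
$$i_0=0,\qquad i_{j+1}=i_j+\ell+\lfloor\delta i_j\rfloor.$$
The *probe* $\Gamma_\delta(y)$ consists of $\mathbf 0$, $\mathbf 1$, and the chain points at distances $i_0,i_1,\dots$ from $y$. Since $\ell+\delta i_{j+1}\ge(1+\delta/2)(\ell+\delta i_j)$,
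$$|\Gamma_\delta(y)|\le 4+\frac6\delta\log\Big(1+\frac{\delta d}{\ell}\Big).\tag{1}$$
Lemma A.2 shows that a probe supplies one linear measurement of every task at once, with error $O(\delta)$. Tailored designs will use $O(d)$ probes with $\delta\asymp d^{-1/2}$.

**Evaluation.** Given $\mathcal A$, draw $n=\lceil64d/\varepsilon^2\rceil$ tasks. Run each task $\lfloor N/(n|\mathcal A|)\rfloor$ times at each $a\in\mathcal A$, obtaining success frequencies $\hat p_i(a)$. Define
$$V_i(t)=\{\theta'\in\Theta:|m_{\theta'}(a)-\hat p_i(a)|\le t\text{ for all }a\in\mathcal A\}.$$
Let $l_i(x)$ and $u_i(x)$ be the infimum and supremum of $m_{\theta'}(x)$ over $V_i(\rho/2)$. Report $\hat\mu=n^{-1}\sum_i l_i$ if all these sets are nonempty and $n^{-1}\sum_i(u_i(x)-l_i(x))\le\varepsilon/2$ for every $x$. Otherwise abstain.

**Design selection.** Algorithm 1 chooses probes from pilot data. Call task $i$ *unsettled at $x$* if two members of $V_i(3\rho/2)$ have success probabilities at $x$ differing by more than $\varepsilon/8$.

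> **Algorithm 1: Sequential Design Construction**
>
> 1. If $L>\sqrt d$, return the fixed design of Appendix A.3.
> 2. Set $T=\lceil100d\log d/\varepsilon\rceil$, $\delta=c_0/(C_1\sqrt{2T})$ and $n=\lceil256d(T+2)/\varepsilon^2\rceil$. Let $M_0$ be $T$ times the right side of (1).
> 3. Draw $n$ tasks and start with $\mathcal A=\{\mathbf 0,\mathbf 1\}$. Whenever a configuration enters $\mathcal A$, run it $\lfloor N/(nM_0)\rfloor$ times on each task.
> 4. Repeat at most $T$ times: if more than $\varepsilon n/16$ tasks are unsettled at some $y$, add $\Gamma_\delta(y)$ to $\mathcal A$. Otherwise leave the loop.
> 5. Return $\mathcal A$.

### 3.4 Theoretical Guarantees

The first four results hold under Assumption 3.2.

**Theorem 3.3 (Fixed Designs).**
$$M_{\rm fix}\asymp d+\frac{d^2}{\log N}.$$

**Theorem 3.4 (Tailored Designs).**
$$M_{\rm tail}\asymp d+d^{3/2}\log\Big(1+\frac{\sqrt d}{\log N}\Big).$$

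Both lower bounds remain valid if a correct report need only give, for each budget $k$, a feasible configuration within $1/3$ of $\max_{|x|\le k}\mu(x)$. They use $O(d)$ observed task types with a known distribution, so they do not arise from the difficulty of learning from complex contexts.

**Corollary 3.5 (Cost of a Linear Design).** *For each fixed $K$, if every population is certified by some design of size at most $Kd$, then $N\ge e^{\Omega(d/K)}$ for large $d$.*

This follows by rearranging Theorem 3.4. The same theorem shows that increasing the budget from $d^8$ to $\exp(d^{0.49})$ leaves the tailored count at order $d^{3/2}\log d$.

**Theorem 3.6 (Sequential Construction).** *Algorithm 1 makes at most $N$ runs and returns a design of size $O(M_{\rm tail}\log^{3/2}d)$. Under every population $P$, that design certifies $P$ with probability at least $0.99$.*

The sharp upper bound in Theorem 3.4 rests on the following geometric result.

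**Theorem 3.7 (Simultaneous Volumetric Spanners).** *There is an absolute constant $C$ with the following property. Let $\mathcal S,\mathcal Y$ be finite sets, $\pi$ a distribution on $\mathcal S$, and $0<\xi<1$. For any vectors $v_s(y)\in\mathbb R^p$, there is a list $y_1,\dots,y_T\in\mathcal Y$, with repetitions allowed and $T\le Cp/\xi^2$, such that for every $y\in\mathcal Y$,*
$$\pi\Big\{s:\ v_s(y)v_s(y)^\top\preceq\sum_{t=1}^T v_s(y_t)v_s(y_t)^\top\Big\}\ge1-\xi.$$

**Remark 3.8 (Task Difficulty).** A population with one task is certified by $d+3$ configurations (Appendix A.3). The hard population for Theorem 3.4 has identical component effects on all tasks and varies only in its intercept. The extra configurations are needed to rule out task-dependent effects.

**Remark 3.9 (Unknown Signs).** Some restriction on the effects is necessary, by the usual needle argument (compare Abboud et al., 1999). Take one task with index $3-B\|x-x^*\|_1$, where $x^*$ is uniform. Any fixed configuration has average success probability at most $p_*=e^3((1+e^{-B})/2)^d$. Following the all-failure transcript shows that any procedure's selection has expected reward at most $(N+1)p_*$. Yet $x^*$ has reward above $0.95$.

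## 4 Conclusion

Linearly many configurations identify HOP's reward model, but certification with a polynomial run budget takes order $d^2/\log d$ for a fixed design and $d^{3/2}\log d$ for a tailored one.

These are worst-case statements for large $d$, and our constants say nothing about HOP's five-factor experiment. We make no claim of computational efficiency. The lower bounds concern guarantees that hold given the design. We leave open the count for randomly and adaptively chosen designs whose guarantee holds only on average over that choice.

## A Supplementary Materials for Section 3.4

### A.1 Proof of Theorem 3.7

For a positive definite matrix $W$ and a subspace $U$, define
$$q(v;W,U)=\min_{u\in U}(v-u)^\top W^{-1}(v-u).$$
This quantity is nonincreasing in $W$ for the semidefinite order. Fix $\lambda>0$ and set
$$\gamma_k=\frac1{4k^2},\qquad \tau_k=2\sum_{j\le k}\gamma_j<1,\qquad R_k=p2^{-k}.$$
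We build the list in stages, writing $W_s=\lambda I+\sum_t v_s(y_t)v_s(y_t)^\top$ for the current list. After stage $k$ there will be subspaces $U_s$ with
$$\mathbb E_\pi\dim U_s\le R_k,\qquad \pi\{s:q(v_s(y);W_s,U_s)>\tau_k\}\le\xi\tau_k/2\quad\text{for every }y.\tag{2}$$
For $k=0$, take the empty list and $U_s=\mathbb R^p$.

For stage $k\ge1$, write $\gamma=\gamma_k$, $\tau=\tau_{k-1}$, $R=R_{k-1}$ and $\eta=R/(\xi\gamma^2)$. Let $\tilde v_s(y)=v_s(y)$ if $q(v_s(y);W_s,U_s)\le\tau$, and let $\tilde v_s(y)=0$ otherwise.

**Step 1: Construct a fractional list.** Given a distribution $\nu$ on $\mathcal Y$ and weights $\omega_s(y)\in[0,1]$, put
$$A_s=W_s+\eta\sum_y\nu(y)\omega_s(y)\tilde v_s(y)\tilde v_s(y)^\top,\qquad f_s(y)=\tilde v_s(y)^\top A_s^{-1}\tilde v_s(y),$$
$$e_s(y)=f_s(y)-q(\tilde v_s(y);A_s,U_s),\qquad \psi(y)=\mathbb E_\pi[\omega_s(y)e_s(y)].$$
Map $\omega_s(y)$ to $1/\max(1,f_s(y))$, and map $\nu$ to the Euclidean projection of $\nu+\psi$ onto the simplex. This is a continuous self-map of a compact convex set. Take a fixed point, which exists by Brouwer's theorem. At that point $\omega_s(y)f_s(y)\le1$, and the optimality condition for the projection gives $\max_y\psi(y)\le\sum_y\nu(y)\psi(y)$.

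Let $\Pi_s$ be the orthogonal projector onto $A_s^{-1/2}U_s$. Then $e_s(y)=\|\Pi_sA_s^{-1/2}\tilde v_s(y)\|^2$, so
$$\eta\sum_y\nu(y)\omega_s(y)e_s(y)=\operatorname{tr}\big[\Pi_sA_s^{-1/2}(A_s-W_s)A_s^{-1/2}\big]\le\dim U_s.$$
Hence $\psi(y)\le R/\eta=\xi\gamma^2$ for all $y$.

Since $A_s\succeq W_s$, we have $e_s(y)\ge f_s(y)-\tau$. Thus $f_s(y)>\tau+\gamma$ implies $\omega_s(y)e_s(y)\ge\min(\gamma,1-\tau)=\gamma$. Markov's inequality gives
$$\pi\{s:f_s(y)>\tau+\gamma\}\le\xi\gamma\quad\text{for every }y.\tag{3}$$

**Step 2: Round it.** Draw $J=\lceil2R/(\xi^2\gamma^6)\rceil\ge\eta$ independent items $y'_i$ from $\nu$, and set
$$\hat A_s=W_s+\frac\eta J\sum_{i=1}^J\omega_s(y_i')\tilde v_s(y_i')\tilde v_s(y_i')^\top,\qquad H_s=A_s^{-1/2}\hat A_sA_s^{-1/2}.$$
Then $\mathbb EH_s=I$. Each of the $J$ independent summands of $H_s$ has Frobenius norm at most $\eta/J$. Therefore $\mathbb E\|H_s-I\|_F^2\le\eta^2/J\le R\gamma^2/2$. Fix a draw with $\mathbb E_\pi\|H_s-I\|_F^2\le R\gamma^2/2$ and append it to the list. The new matrices satisfy $W_s'\succeq\hat A_s$.

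Let $F_s$ be the span of the eigenvectors of $H_s$ with eigenvalue below $1-\gamma$, and put $U'_s=A_s^{1/2}F_s$. Each such eigenvalue contributes at least $\gamma^2$ to $\|H_s-I\|_F^2$, so $\mathbb E_\pi\dim U_s'\le R/2$. Moreover,
$$q(\tilde v_s(y);W_s',U_s')\le q(A_s^{-1/2}\tilde v_s(y);H_s,F_s)\le\frac{f_s(y)}{1-\gamma}.$$
Since $\tau+2\gamma<1$, we have $(\tau+\gamma)/(1-\gamma)\le\tau+2\gamma=\tau_k$. Adding the exceptional set in (3) to the previous exceptional set proves (2) for stage $k$.

**Step 3: Stop.** Stop at the first $k$ with $R_k\le\xi/2$. Then $U_s=\{0\}$ outside a set of mass $\xi/2$. By (2), for each $y$ we have $v_s(y)v_s(y)^\top\preceq W_s$ outside a set of mass $\xi$. Every stage performed had $R>\xi/2$, so the list has length at most
$$\sum_{k\ge1}\frac{3R_{k-1}}{\xi^2\gamma_k^6}\le\frac{Cp}{\xi^2}.$$
There are finitely many such lists and finitely many choices of exceptional sets. One choice therefore occurs along a sequence $\lambda\downarrow0$. Passing to the limit proves the theorem. ∎

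### A.2 A Sufficient Condition for Certification

Say that $\mathcal A$ *pins $\theta$ at $x$* if every $\theta'\in\Theta$ with $|m_{\theta'}-m_\theta|\le\rho$ on $\mathcal A$ satisfies $|m_{\theta'}(x)-m_\theta(x)|\le\varepsilon/8$. The unpinned parameters form the projection of a $\sigma$-compact set, so this condition is measurable.

**Lemma A.1.** *Suppose $1\le|\mathcal A|\le d^2$ and, for every $x$, $\mathcal A$ pins $\theta(S)$ at $x$ with probability at least $1-\varepsilon/8$ under $P$. Then $\mathcal A$ certifies $P$.*

*Proof.* Use the evaluation procedure of Section 3.3, and let $\theta_i$ be the sampled parameters. The number $r$ of repetitions satisfies $r\rho^2=\Omega(d)$, because $N\ge d^8$. By Hoeffding's inequality and a union bound, under any population $Q$ the following hold with probability at least $0.99$:

- Every frequency is within $\rho/2$ of its mean, so $\theta_i\in V_i(\rho/2)$.
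- For every $x$, $|n^{-1}\sum_i m_{\theta_i}(x)-\mu_Q(x)|\le\varepsilon/2$.

On this event any report has error at most $\varepsilon$. The procedure is therefore honest.

Under $P$, with probability at least $1-2^de^{-2d}$, at most $\varepsilon n/4$ sampled tasks are unpinned at each $x$. When the frequencies are accurate, every pinned task has $u_i(x)-l_i(x)\le\varepsilon/4$. The average width is then at most $\varepsilon/2$, and the procedure reports. ∎

### A.3 Upper Bounds in Theorems 3.3 and 3.4

Say that $\theta,\theta'$ *agree at $a$* if $|m_\theta(a)-m_{\theta'}(a)|\le2\rho$. Write $z,z'$ for their indices. On $[-L,L]$ we have $G'\ge e^{-L}/4$. Agreement therefore implies that the two indices, truncated to $[-L,L]$, differ by at most
$$\zeta=8N^{-1/6}\le8d^{-4/3}.$$
At a point of agreement, this has two consequences.

- **(F1)** If $|z(a)|\le L-1$, then $|z'(a)-z(a)|\le\zeta$.
- **(F2)** For $|c|\le L-1$, $z(a)\ge c$ implies $z'(a)\ge c-1$, and $z(a)\le c$ implies $z'(a)\le c+1$.

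Call $\theta$ *extreme* if $z(\mathbf 0)\ge L/2$ or $z(\mathbf 1)\le-L/2$. If $\theta'$ agrees with an extreme $\theta$ at $\mathbf 0$ and $\mathbf 1$, then (F2) and monotonicity give
$$\max_x|m_{\theta'}(x)-m_\theta(x)|\le e^{1-L/2}\le\varepsilon/16.\tag{4}$$

**Fixed designs.** Take every $\ell$-th point of one chain from $\mathbf 0$ to $\mathbf 1$, including both endpoints, together with all their Hamming neighbors. This design has at most $(d+1)(d/\ell+2)=O(d+d^2/\log N)$ points.

Extreme tasks are pinned everywhere by (4). For any other task, the index increases by at most $L/4$ between selected chain points, so one of them has $|z|\le L/2$. Fact (F1) applies to that point and its $d$ neighbors. As $z'-z$ is affine, agreement at these points gives $|z'-z|\le(2d+1)\zeta=o(1)$ throughout $\mathcal X$. Thus every task is pinned everywhere, and Lemma A.1 proves the upper bound in Theorem 3.3. For a single known task, the argument uses at most $d+3$ configurations.

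**Tailored designs.** We first describe the information in a probe.

**Lemma A.2.** *Let $\zeta\le\delta\le c_0/C_1$. There are vectors $v_\theta(y)\in\mathbb R^{d+1}$ that are measurable in $\theta$, take finitely many values, vanish for extreme $\theta$, and satisfy $\|v_\theta(y)\|^2\le d+1$. For every $\theta'\in\Theta$ they have the following properties.*

*(a) If $\theta',\theta$ agree on $\Gamma_\delta(y)$, then $|(\theta'-\theta)^\top v_\theta(y)|\le C_1\delta$.*

*(b) If they agree at $\mathbf 0,\mathbf 1$ and $|(\theta'-\theta)^\top v_\theta(y)|\le c_0$, then $|m_{\theta'}(y)-m_\theta(y)|\le\varepsilon/16$.*

*Proof.* For extreme $\theta$, take $v_\theta(y)=0$ and use (4). Otherwise suppose $z(y)\le0$. The case $z(y)>0$ follows by reversing the chain and all signs.

Moving upward from $y$, let $a$ be the first probe point with $z(a)\ge-L/2$. It exists because $\theta$ is not extreme. Let $i\ge0$ be its distance from $y$, and define
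$$v_\theta(y)=\frac{\phi(a)}{1+i}.$$
If $i>0$, let $a^-$ be the preceding probe point, at distance $i^-$ from $y$. Then $z(a^-)<-L/2$ and $i-i^-\le\ell+\delta i$.

(a) If $z(a)\le L-1$, use (F1). Otherwise $i>0$ and $B(i-i^-)\ge z(a)-z(a^-)\ge L/2$. Hence $i-i^-\ge2\ell$, which gives $i-i^-\le2\delta i$. By (F2), both indices are negative at $a^-$ and positive at $a$. Both values at $a$ therefore lie in $[0,2B\delta i]$, proving (a).

(b) If $i=0$, the claim holds because $G$ is $\frac14$-Lipschitz. If $i>0$, then $z(y)<-L/2$ and $z(a)\le-L/4+B\delta i$. Every slope of $\theta'$ is at least $b$, so
$$z'(y)\le z'(a)-bi\le-L/4+B\delta i+c_0(1+i)-bi\le-L/4+c_0.$$
Both success probabilities at $y$ are thus at most $e^{c_0-L/4}\le\varepsilon/16$. ∎

Fix $P$. Let $T_0$ be the length bound of Theorem 3.7 for $p=d+1$ and $\xi=\varepsilon/8$. Set $\delta=c_0/(C_1\sqrt{T_0})\asymp d^{-1/2}$. Apply that theorem to the finitely many maps $y\mapsto v_{\theta(S)}(y)$, weighted according to $P$, and take
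$$\mathcal A=\{\mathbf 0,\mathbf 1\}\cup\bigcup_t\Gamma_\delta(y_t).$$
For each $x$, the spanner inequality holds outside a set of tasks of mass $\varepsilon/8$. Take a task $\theta$ for which it holds and any $\theta'$ agreeing with it on $\mathcal A$. Lemma A.2(a) gives
$$\big((\theta'-\theta)^\top v_\theta(x)\big)^2\le\sum_t\big((\theta'-\theta)^\top v_\theta(y_t)\big)^2\le T_0C_1^2\delta^2=c_0^2.$$
By part (b), the task is pinned at $x$. By (1),
$$|\mathcal A|=O\big(d+d^{3/2}\log(1+\sqrt d/\log N)\big),$$
which is at most $d^2$ for large $d$. Lemma A.1 completes the proof. ∎

### A.4 Lower Bounds in Theorems 3.3 and 3.4

We use two published inequalities.

- **Šidák (1967).** Centered jointly Gaussian variables satisfy $\Pr(|Z_i|\le t_i\text{ for all }i)\ge\prod_i\Pr(|Z_i|\le t_i)$.
- **Talagrand (1996).** For standard Gaussian measure $\gamma$ on a Euclidean space and any probability measure $\nu$, the quadratic Wasserstein distance satisfies $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$.

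Taking $\nu=\gamma(\cdot\mid K)$ for a closed set $K$ of positive measure gives
$$\mathbb E_{g\sim\gamma}\operatorname{dist}(g,K)^2\le2\log(1/\gamma(K)).\tag{5}$$

Put $\beta=(b+B)/2$, $\kappa=(B-b)/10$, $\alpha=10^{-5}$ and $D=\lfloor\kappa d/(32\beta)\rfloor$. For $s=0,\dots,D$, set
$$w_s=1+\frac2\beta\log(10N)+\frac{64s}{\sqrt d}.$$
Given an integer $k\in[d/4,3d/4]$ and a distribution $\pi$ on $\{0,\dots,D\}$, let $P_{k,\pi}$ be the population in which context $s\sim\pi$ has index $\beta(|x|-k-s)$.

**Lemma A.3.** *If $\mathcal A$ certifies $P_{k,\pi}$, then*
$$\mathbb E_\pi\Psi_s>\alpha d,\qquad\text{where}\quad\Psi_s=\sum_{a\in\mathcal A}\exp\Big(-\frac{(|a|-k-s)^2}{2w_s^2}\Big).$$
*This remains true if a correct report need only select a feasible configuration with regret at most $1/3$ under the constraint $|x|\le k$.*

*Proof.* Maximizing an $\varepsilon$-accurate estimate gives regret at most $2\varepsilon\le1/3$, so it suffices to treat selection. Suppose $\mathbb E_\pi\Psi_s\le\alpha d$. We construct two populations that resemble $P_{k,\pi}$ on $\mathcal A$ and have no good selection in common.

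**Step 1: Find nearly parallel perturbations.** Let $\lambda_{s,a}=\big||a|-k-s\big|/w_s$. Let $E_s\subseteq\mathbb R^d$ be the subspace orthogonal to all $a\in\mathcal A$ with $\lambda_{s,a}\le1$. Define
$$K_s=\big\{u\in E_s:\ \|u\|_\infty\le5,\ \ |u^\top a|\le\lambda_{s,a}\sqrt d\ \text{ for all }a\in\mathcal A\text{ with }\lambda_{s,a}>1\big\}.$$
Draw $g\sim N(0,I_d)$ and let $u_s$ be its nearest point in $K_s$.

For a standard Gaussian on $E_s$, each coordinate has variance at most one, and each inner product with $a$ has variance at most $d$. Apply Šidák's inequality and (5) within $E_s$, using $\Pr(|N(0,1)|>t)\le e^{-t^2/2}$ and $-\log(1-t)\le2t$ for $0\le t\le e^{-1/2}$. This gives
$$\mathbb E_g\|g-u_s\|^2\le\operatorname{codim}E_s+4\sum_{a:\lambda_{s,a}>1}e^{-\lambda_{s,a}^2/2}+4de^{-25/2}\le4\Psi_s+4\alpha d.$$
With probability at least $1/2$, therefore, $\mathbb E_\pi\|g-u_s\|^2\le16\alpha d$. On that event, Markov's inequality gives
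$$\pi\{s:\|g-u_s\|\le\sqrt d/16\}\ge0.9.\tag{6}$$

Fix $J=\lfloor d/4\rfloor$ disjoint pairs of coordinates and $k-J$ further coordinates, independently of $g$. Let $x^+$ contain those further coordinates and the member of each pair at which $g$ is larger. Define $x^-$ in the same way using the smaller member. Then $|x^\pm|=k$, and $\pm g^\top x^\pm$ has mean $J/\sqrt\pi$ (here $\pi=3.14\ldots$) and variance at most $d$. This mean exceeds $0.14d$ for large $d$. By Chebyshev's inequality, with probability tending to one,
$$g^\top x^+\ge d/8,\qquad g^\top x^-\le-d/8.\tag{7}$$
Fix $g$ satisfying (6) and (7).

**Step 2: Hide the perturbations.** Put $\kappa_s=\min\{\kappa,\beta w_s/(2\sqrt d)\}$. Let $Q_\pm$ have context distribution $\pi$ and indices
$$z_s^\pm(x)=\beta(|x|-k-s)\pm\kappa_su_s^\top x.$$
Their slopes lie in $[b,B]$ because $\|u_s\|_\infty\le5$.

Consider $a\in\mathcal A$. If $\lambda_{s,a}\le1$, the index is unchanged. Otherwise the perturbation has magnitude at most $\frac\beta2\big||a|-k-s\big|$. The original and perturbed indices then have the same sign, and both have magnitude at least $\beta w_s/2\ge\log(10N)$.

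Every available success probability thus changes by at most $1/(10N)$. Coupling the runs one at a time shows that the transcript of any procedure under either $Q_\pm$ is within total variation $1/10$ of its transcript under $P_{k,\pi}$.

**Step 3: Separate the optima.** The definitions give $\beta s\le\kappa_sd/32$, and $\kappa_sd\ge96$ for large $d$. For contexts in the set (6), Cauchy–Schwarz and (7) give $\pm u_s^\top x^\pm\ge d/16$. Hence $z_s^\pm(x^\pm)\ge\kappa_sd/32\ge3$, and
$$\mu_{Q_\pm}(x^\pm)\ge0.9\,G(3)>5/6.$$
On the other hand, $|x|\le k$ implies $z_s^+(x)+z_s^-(x)\le0$ for every $s$, so $\mu_{Q_+}(x)+\mu_{Q_-}(x)\le1$. Every feasible selection therefore has regret above $1/3$ under at least one of $Q_+,Q_-$.

Suppose a procedure reports with probability at least $0.9$ under $P_{k,\pi}$. For one of the two signs, it gives a report that is wrong for $Q_\pm$ with probability at least $0.45$ under $P_{k,\pi}$. By Step 2, this probability is at least $0.35$ under that population itself. The procedure is not honest. ∎

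We now apply the lemma. Since $\Psi_s\le|\mathcal A|$, both configuration counts exceed $\alpha d$. For the other terms we use $\sum_{j\in\mathbb Z}e^{-j^2/(2w^2)}\le4w$ for $w\ge1$.

**Fixed designs.** Let $\pi$ be the point mass at zero. Sum Lemma A.3 over the at least $d/3$ admissible values of $k$. This gives $4w_0|\mathcal A|\ge\alpha d^2/3$. As $w_0\asymp\log N$, Theorem 3.3 follows.

**Tailored designs.** Take $k=\lfloor d/2\rfloor$ and $\pi(s)=1/(Zw_s)$, where
$$Z=\sum_{s=0}^D\frac1{w_s}\ge\frac{\sqrt d}{64}\log\Big(1+\frac{64(D+1)}{w_0\sqrt d}\Big)=\Omega\Big(\sqrt d\,\log\Big(1+\frac{\sqrt d}{\log N}\Big)\Big).$$
This population does not depend on $\mathcal A$. We claim that for every integer $j$,
$$\sum_{s=0}^D\frac1{w_s}e^{-(j-s)^2/(2w_s^2)}\le13.\tag{8}$$
Put $w=w_0+64|j|/\sqrt d$. If $|j-s|\le w_s\sqrt d/128$, then $|w-w_s|\le w_s/2$, so $2w/3\le w_s\le2w$. These terms sum to at most $\frac3{2w}\cdot8w=12$. Each of the $O(d)$ other terms is at most $e^{-d/2^{15}}$, which proves (8) for large $d$.

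Applying (8) with $j=|a|-k$ gives $\mathbb E_\pi\Psi_s\le13|\mathcal A|/Z$. Lemma A.3 then yields $|\mathcal A|>\alpha dZ/13$, completing the proof of Theorem 3.4. ∎

### A.5 Proof of Theorem 3.6

If $L>\sqrt d$, the orders in Theorems 3.3 and 3.4 coincide, and the fixed design suffices. Assume $L\le\sqrt d$. The design has at most $M_0$ points, so the run budget is respected. By (1) and Theorem 3.4, $M_0=O(M_{\rm tail}\log^{3/2}d)$.

**Step 1: Control sampling error.** Since $nM_0=O(d^{7/2}\log^{7/2}d)$, the repetition count $r$ satisfies $r\rho^2\ge d^{1/3}$. Apply Hoeffding's inequality conditionally whenever a configuration is added. With probability $1-o(1)$, all frequencies are accurate to $\rho/2$.

There are at most $(2^d+1)^T2^d$ pairs consisting of a possible design and a target $x$. For each pair, the population fraction of unpinned tasks exceeds the sample fraction by more than $\varepsilon/16$ with probability at most $e^{-2d(T+2)}$. Thus, with probability $1-o(1)$, this occurs for no pair.

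Work on the intersection of these two events. Every member of $V_i(3\rho/2)$ then agrees with $\theta_i$ on the current design. This set also contains every parameter whose success probabilities there are within $\rho$ of those of $\theta_i$. A task that is not unsettled at $x$ is therefore pinned at $x$. If the loop ends because no $y$ qualifies, the population fraction unpinned at each $x$ is at most $\varepsilon/8$, and Lemma A.1 applies.

**Step 2: Bound the number of probes.** Suppose instead that $T$ probes, centered at $y_1,\dots,y_T$, are added. Fix a sampled task $\theta$ and write $v_t=v_\theta(y_t)$.

If this task is unsettled at $y_t$ in round $t$, some $\theta'$ agrees with it on the current design and differs by more than $\varepsilon/16$ at $y_t$. By Lemma A.2, $h=\theta'-\theta$ satisfies
$$|h^\top v_t|>c_0,\qquad |h^\top v_j|\le C_1\delta\quad(j<t).$$
In particular, $\theta$ is not extreme. Applying (F2) at $\mathbf 0$ and $\mathbf 1$ shows that both intercepts lie in $[-L-Bd,L]$. Thus $\|h\|\le C_2d$ for a constant $C_2$.

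Put $\lambda=c_0^2/(2C_2^2d^2)$ and $W_t=\lambda I+\sum_{j<t}v_jv_j^\top$. Then
$$h^\top W_th\le c_0^2/2+TC_1^2\delta^2=c_0^2.$$
Cauchy–Schwarz gives $v_t^\top W_t^{-1}v_t>1$, and hence $\det W_{t+1}>2\det W_t$. The determinant never decreases in other rounds. Since $\operatorname{tr}W_{T+1}\le(d+1)(\lambda+T)$, this doubling occurs at most $(d+1)\log_2(1+T/\lambda)$ times for each task.

Every round has more than $\varepsilon n/16$ unsettled tasks. Averaging over tasks gives
$$6.25\,d\log d\le\frac{\varepsilon T}{16}\le(d+1)\log_2(1+T/\lambda)=\Big(\frac3{\log2}+o(1)\Big)d\log d.$$
This is impossible for large $d$, because $3/\log2<4.4$. The loop therefore ends with a certifying design. ∎
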